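# Identifying Voting Blocs Without the Plackett-Luce Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what rankings of $m$ alternatives reveal about a population of $k$ blocs when utilities within a bloc are independent but otherwise arbitrary. For $s\ge m/2+1$, we prove that the blocs' preferences over sets of $s$ alternatives are generically identifiable if and only if $k\le (m-s)!$. For every smaller $s$ we determine the threshold up to a factor $1+O(1/m)$. In particular, two blocs are already too many to recover the blocs completely, yet their sizes and pairwise preferences remain generically identifiable up to a sharp threshold of $m!/m^{(1+o(1))\sqrt{2m}}$ blocs. The thresholds come from counting permutations without long cycles.

## 1 Introduction

Rank data from a heterogeneous population are often fitted with a mixture of Plackett-Luce models, whose components are then read as voting blocs (Gormley and Murphy, 2008). Zhao, Piech and Xia (2016) gave this practice a foundation. They proved that the mixture of $k$ Plackett-Luce models ($k$-PL) is generically identifiable when $m\ge6$ and $k\le\lfloor\frac{m-2}{2}\rfloor!$.

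Plackett-Luce is the *random utility model* (RUM) in which the utilities are independent Gumbel variables. The main step of their proof, Claim 6, does not use the Gumbel law: in every RUM, the rankings of disjoint sets of alternatives are independent. Since utilities are never observed, it is natural to ask how much the blocs depend on the assumed law.

**Q1.** If utilities within each bloc are only assumed to be independent, which features of the blocs are identifiable?

**Q2.** How many blocs can there be before even their sizes are lost?

Counting parameters suggests a pessimistic answer. The ranking distribution of one unrestricted RUM has about $e(m-1)!$ degrees of freedom, so about $m/e$ blocs already have as many parameters as there are rankings. We show that this count is wrong in both directions.

### 1.1 Our Contributions

Let $k$-RUM denote the mixture of $k$ unrestricted RUMs. A parameter is *$s$-identifiable* if the distribution of rankings determines the size of each bloc together with its ranking distribution on every set of $s$ alternatives. Thus $s=1$ concerns only the sizes, and $s=m$ is ordinary identifiability.

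**Theorem 1.** *Let $m/2+1\le s\le m$. If $k\le(m-s)!$, almost every $k$-RUM parameter is $s$-identifiable. If $k>(m-s)!$, almost none is. Both statements also hold for $k$-PL parameters, regarded as parameters of $k$-RUM.*

So the bound $\lfloor\frac{m-2}{2}\rfloor!$ is the exact threshold for $s=\lceil m/2\rceil+1$. Our main results show that smaller $s$ allows far more blocs.

Let $N(n,j)$ be the number of permutations of $n$ objects with no cycle longer than $j$. Put $N_0=D_0=0$, and for $1\le j\le m$ put
$$N_j=N(m,j),\qquad D_j=1+\sum_{i=2}^{j}\frac{m!}{i\,(m-i)!}.$$
Let $\kappa_s$ be the slope, over $[D_{s-1},D_s]$, of the least concave majorant of the points $(D_j,N_j)$, $0\le j\le m$. In particular, $\kappa_1=\max_{j\ge1}N_j/D_j$.

**Theorem 2.** *Let $J\le m-2$ satisfy $(m-J-1)!<\kappa_s$. If $k\le\kappa_s-D_J-1$, almost every $k$-RUM parameter is $s$-identifiable. If $k\ge\kappa_s+D_J+2$, almost none is.*

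**Theorem 3.** *Let $m$ be sufficiently large and $1\le s<m/2+1$. If $k\le(1-\frac{12}m)\kappa_s$, almost every $k$-RUM parameter is $s$-identifiable. If $k\ge(1+\frac{12}m)\kappa_s$, almost none is. Moreover, for some $j^*=(1+o(1))\sqrt{m/2}$,*
$$\kappa_1=\kappa_2=\dots=\kappa_{j^*}=\frac{m!}{m^{(1+o(1))\sqrt{2m}}}.$$

The answer to Q2 is therefore roughly $(m-\sqrt{2m})!$, whereas $\lfloor\frac{m-2}{2}\rfloor!=(m!)^{1/2+o(1)}$. The transition is abrupt. Just below it, each bloc is determined on all sets of about $\sqrt{m/2}$ alternatives. Just above it, the bloc sizes are undetermined.

The gain is visible for small $m$. With ten alternatives, four blocs have more parameters than there are rankings, and $\lfloor\frac{m-2}{2}\rfloor!=24$. We obtain generic $3$-identifiability for all $k\le312$.

### 1.2 Related Work and Discussions

The closest results concern parametric components. Besides Zhao, Piech and Xia (2016), Zhao, Villamil and Xia (2018) proved generic identifiability of parametric RUM mixtures for $m\ge\max\{4k-2,6\}$, and Zhang et al. (2022) treated several models with two components. Hall and Zhou (2003) and Allman, Matias and Rhodes (2009) studied nonparametric mixtures of product distributions, but with the variables themselves observed. We know of no earlier identifiability threshold for nonparametric RUM mixtures observed through rankings.

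For a single RUM, Babson et al. (2024) reduced the utilities to finitely many atoms and bounded the dimension of the model by $D_m-1$. Turvey (2026) showed that this is the dimension. Lemma 1 and the first step of Lemma 2 recast these facts in the form we need, and we claim no novelty for them. The positive half of Theorem 1 adapts the tensor argument of Zhao, Piech and Xia.

Kruskal's criterion cannot reach the range of Theorem 2. We use instead the stationarity argument of Ådlandsvik (1988) and Blomenhofer and Casarotti (2023), together with a theorem of Massarenti and Mella (2024). Blomenhofer and Casarotti assume that the ambient space is an irreducible representation, and find that parameter counting is nearly correct. Our ambient space is reducible. The main new step is to show that its invariant subspaces form a single chain indexed by cycle length, which produces the thresholds $\kappa_s$.

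Plackett-Luce mixtures form a null set in the interior of the $k$-RUM parameter space. Theorems 2 and 3 thus apply to almost every small perturbation of a Plackett-Luce mixture. Unlike Theorem 1, they make no claim about the unperturbed mixture.

## 2 Preliminaries

Let $\mathcal A=\{a_1,\dots,a_m\}$ be the set of alternatives. For a distribution $p$ on rankings and $S\subseteq\mathcal A$, let $p|_S$ be the distribution of the induced ranking of $S$.

**Definition 1 (RUM).** A distribution on rankings is a *RUM* if it is obtained by sorting, in decreasing order, independent real utilities $U_1,\dots,U_m$ that are almost surely distinct.

**Definition 2 ($k$-RUM).** A parameter of $k$-RUM consists of RUMs $p_1,\dots,p_k$ and mixing coefficients $\alpha_r\ge0$ with sum $1$. Its distribution is $\sum_r\alpha_rp_r$.

**Definition 3 ($s$-identifiability).** A parameter $(\alpha_r,p_r)_{r\le k}$ is *$s$-identifiable* if every parameter $(\beta_r,q_r)_{r\le k}$ with the same distribution can be relabeled so that $\beta_r=\alpha_r$ and $q_r|_S=p_r|_S$ for all $r$ and all $S$ with $|S|\le s$.

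We represent rankings of subsets by words without repeated letters. These words are a basis of a real algebra in which the product is concatenation, taken to be zero if a letter repeats. A distribution $p$ gives the element
$$g(p)=\sum_w p(w)\,w,$$
where $p(w)$ is the probability that the letters of $w$ are ranked in the order $w$.

We use three standard facts (Reutenauer, 1993).

1. The span $\mathrm{Lie}(S)$ of the iterated commutators that use each letter of $S$ once has dimension $(|S|-1)!$. We fix a basis $\{L_c\}$ indexed by the cyclic permutations $c$ of $S$, with $L_c=a_i$ when $S=\{a_i\}$.
2. With $\mathfrak g=\bigoplus_{S\neq\emptyset}\mathrm{Lie}(S)$, the set $G=\exp\mathfrak g$ is a group, by the Baker-Campbell-Hausdorff formula.
3. For a permutation $\pi$ of $S$ with cycles $c_1,\dots,c_\ell$, fixed points included, let $B_\pi$ be the average of $L_{c_1}\cdots L_{c_\ell}$ over the $\ell!$ orders of the factors. By the Poincaré-Birkhoff-Witt theorem, the $B_\pi$ are a basis for the span of the rankings of $S$.

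From now on, "cycle" means a cycle of length at least two. There are $D_m-1$ cycles on $\mathcal A$. For a vector $x=(x_c)$ indexed by them, write $x^\pi=\prod_{c\in\pi}x_c$.

Let $P_j$ be the set of permutations of $\mathcal A$ with no cycle longer than $j$, with $P_0=\emptyset$. Define
$$\varphi_j(x)=(x^\pi)_{\pi\in P_j}.$$
This vector has $N_j$ entries and depends on $D_j-1$ variables. For example, when $m=4$,
$$\varphi_2(x)=(1,\ x_{12},\ x_{13},\ x_{14},\ x_{23},\ x_{24},\ x_{34},\ x_{12}x_{34},\ x_{13}x_{24},\ x_{14}x_{23}).$$

## 3 Identifiability on Large Sets of Alternatives

We begin by showing that a linear change of coordinates turns every RUM into a vector $\varphi_m(x)$.

**Lemma 1.** *For every RUM $p$ there is a unique $x=x(p)\in\mathbb R^{D_m-1}$ such that*
$$p|_S=\sum_{\pi\in\mathrm{Sym}(S)}x^\pi B_\pi\qquad\text{for all }S\subseteq\mathcal A.\tag{1}$$
*The set $\Omega$ of all these vectors is semialgebraic.*

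**Proof.** The vector $p$ is the mean of the conditional ranking distribution given $U_1$. By Carathéodory's theorem, we can replace the law of $U_1$ by one with at most $m!$ atoms, avoiding the atoms of the other utilities, without changing $p$. Do this for each utility in turn.

List all atoms in decreasing order. If the $t$-th atom belongs to $a_{i_t}$ and has mass $\lambda_t$, then
$$g(p)=\prod_t(1+\lambda_ta_{i_t})=\prod_t\exp(\lambda_ta_{i_t})\in G.\tag{2}$$
Each single letter has coefficient $1$, so $g(p)=\exp(\sum_ia_i+\sum_cx_cL_c)$ for some $x$. Expanding the exponential gives (1). Uniqueness follows from fact 3.

The product (2) has at most $m\cdot m!$ factors. Hence $\Omega$ is a finite union of polynomial images of products of simplices. ∎

By (1), the marginal $p|_S$ and the coordinates $x_c$ of the cycles inside $S$ determine each other. Also, two mixtures have the same distribution exactly when they have the same vector $\sum_r\alpha_r\varphi_m(x_r)$, where $x_r=x(p_r)$.

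**Lemma 2.** *If the utilities have continuous densities that are all positive at some common point, then $x(p)$ is an interior point of $\Omega$. In particular, this holds for every Plackett-Luce model with positive weights.*

**Proof.** Let $\Sigma\subseteq G$ be the semigroup of all finite products $\prod_t\exp(\lambda_ta_{i_t})$ with $\lambda_t>0$, and let $\Sigma^\circ$ be its interior in $G$. By (2), the elements of $\Sigma$ in which every letter has coefficient $1$ are exactly the $g(p)$ with $p$ a RUM. So it suffices to show that $g(p)\in\Sigma^\circ$. Note that $\Sigma^\circ$ is preserved by multiplication by $\Sigma$ on either side, by relabeling the letters, and by dilations $a_i\mapsto\mu_ia_i$ with $\mu_i>0$.

*Step 1: $\Sigma^\circ$ is nonempty.* We follow Krener (1974). For a product $\Phi(\lambda)$ as above, let $H\subseteq\mathfrak g$ be the span of the elements $\Phi^{-1}\partial\Phi/\partial\lambda_t$. Choose the product and $\lambda$ so that $\dim H$ is maximal.

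Append further factors with product $h'=h\exp(a_i)$, where $h\in\Sigma$. The new span contains both $a_i$ and $h'^{-1}Hh'$, and by maximality it equals $h'^{-1}Hh'$. Therefore $ha_ih^{-1}\in H$.

Take $h=\prod_{q\le\ell}\exp(\mu_qa_{j_q})$. The coefficient of $\mu_1\cdots\mu_\ell$ shows that $[a_{j_1},[\dots,[a_{j_\ell},a_i]\dots]]\in H$. These brackets span $\mathfrak g$, so $\Phi$ is a submersion at $\lambda$.

*Step 2: the uniform distribution is interior.* We symmetrize, as in constructions of permutation-fair dice. Take $g\in\Sigma^\circ$, dilated so that its linear part is a positive multiple of $\sum_ia_i$. Suppose that the lowest nonlinear part $L$ of $\log g$ has degree $\ell$.

The product of the $m!$ relabelings $\sigma(g)$ lies in $\Sigma^\circ$. The factors have equal linear parts, so the nonlinear part of its logarithm is $\sum_\sigma\sigma(L)$ plus terms of degree above $\ell$. The component of $\sum_\sigma\sigma(L)$ in $\mathrm{Lie}(S)$ is symmetric in the letters of $S$, so all its coefficients are equal. As it is a sum of commutators, its coefficients add up to zero. Hence it vanishes.

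Repeating this step and then dilating gives $\exp(\sum_ia_i)\in\Sigma^\circ$. This element represents the uniform distribution.

*Step 3: the general case.* Let $I$ be a short interval around the common point. Separating the utilities above, inside and below $I$ gives $g(p)=g_+g_Ig_-$, with all three factors in $\Sigma$. The factor $g_I$ is a dilation of $g(p_I)$, where $p_I$ is the RUM with every utility conditioned on $I$. As $I$ shrinks, $p_I$ tends to the uniform distribution. For short $I$ we get $g_I\in\Sigma^\circ$, and so $g(p)\in\Sigma^\circ$. ∎

"Almost every" now refers to Lebesgue measure on the simplex of mixing coefficients times $\Omega^k$. Since $\Omega$ is semialgebraic, its boundary is null. For $k$-PL we use Lebesgue measure on the usual parameters.

**Proof of Theorem 1.**

**Case 1: $k>(m-s)!$.** Suppose that all $\alpha_r$ are positive and all $x_r$ are interior to $\Omega$. By Lemma 2, this includes every $k$-PL parameter with positive entries.

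Fix a cycle $c$ of length $s$. There is a nonzero $z\in\mathbb R^k$ such that $\sum_r\alpha_rz_rx_r^{\pi}=0$ for each of the $(m-s)!$ permutations $\pi$ of the letters outside $c$. Replacing each $x_{r,c}$ by $x_{r,c}+\epsilon z_r$ leaves $\sum_r\alpha_r\varphi_m(x_r)$ unchanged, and the points stay in $\Omega$ for small $\epsilon$. Some $x_{r,c}$ thus takes infinitely many values, which relabeling cannot explain.

**Case 2: $k\le(m-s)!$.** We may assume $k\ge2$. For almost every parameter:

- the $\alpha_r$ are positive and distinct;
- the marginals $p_r|_C$ are distinct for each pair $C$;
- the marginals $p_1|_A,\dots,p_k|_A$ are linearly independent for each set $A$ of size $m-s$.

For RUMs, the last property follows from (1), because distinct monomials are linearly independent. For Plackett-Luce models it is Claim 8 of Zhao, Piech and Xia (2016).

Let $(\beta_r,q_r)$ have the same distribution, and fix $S$ with $|S|=s$. Put $A=\mathcal A\setminus S$. Since $s\ge m/2+1$, we can choose disjoint $B,C\subseteq S$ of sizes $m-s$ and $2$. Independence of the utilities gives
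$$\sum_r\alpha_r\,p_r|_A\otimes p_r|_B\otimes p_r|_C=\sum_r\beta_r\,q_r|_A\otimes q_r|_B\otimes q_r|_C.$$
By Kruskal (1977), a decomposition into $k$ rank-one terms is unique if the Kruskal ranks of its three factor matrices add up to at least $2k+2$. Here they are $k$, $k$ and $2$. So, after relabeling, $\beta_r=\alpha_r$ and $q_r|_A=p_r|_A$. The relabeling does not depend on $S$, since the $\alpha_r$ are distinct.

Finally, $\sum_r\alpha_r\,p_r|_A\otimes(p_r|_S-q_r|_S)=0$. Linear independence gives $q_r|_S=p_r|_S$. ∎

## 4 Identifiability with Many Blocs

We now work over $\mathbb C$, and "general" means outside a proper algebraic subset. Let $e_\pi$ denote the coordinate vectors of $\mathbb C^{P_j}$.

Let $T_j(x)$ be the span of $\varphi_j(x)$ and its partial derivatives. The coordinates of the identity and of the single cycles show that $\dim T_j(x)=D_j$. For $X=(x_1,\dots,x_t)$, put
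$$T_j(X)=T_j(x_1)+\dots+T_j(x_t),$$
and let $d_j(t)$ be the dimension of this space for general $X$. Projection to the coordinates in $P_i$ maps $T_j(X)$ onto $T_i(X)$, so
$$d_j(t)\le N_j-N_i+tD_i\qquad(0\le i\le j).\tag{3}$$

**Lemma 3.** *Let $c$ be a cycle of length $\ell\le j$, and let $t\ge N(m-\ell,j)$. For general $X=(x_1,\dots,x_t)$, the space $T_j(X)$ contains $e_\pi$ for every $\pi\in P_j$ that has $c$ as a cycle.*

**Proof.** The vector $\partial\varphi_j/\partial x_c$ is supported on these $N(m-\ell,j)$ coordinates, and its entries there are distinct monomials. ∎

The next lemma says that the best of the bounds (3) is attained for almost all $t$.

**Lemma 4.** *Fix $j\ge1$. For all but at most $D_j$ positive integers $t$, there is an $i$ maximizing $N_i-tD_i$ over $0\le i\le j$ such that*

- *$d_j(t)=N_j-N_i+tD_i$, and*
- *for general $X=(x_1,\dots,x_t)$, the space $T_j(X)$ contains $e_\pi$ for all $\pi\in P_j\setminus P_i$.*

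**Proof.** We drop the subscript $j$ from $T$, $d$ and $\varphi$. For general $X$ and $y$,
$$\delta(t):=d(t+1)-d(t)=D_j-\dim\big(T(y)\cap T(X)\big).$$
These integers lie in $[0,D_j]$ and are nonincreasing in $t$. So $\delta(t)=\delta(t+1)$ for all but at most $D_j$ values of $t$. Fix such a $t$, let $\mathcal U$ be the dense open set of $X$ with $\dim T(X)=d(t)$, and put
$$W=\bigcap_{X\in\mathcal U}T(X).$$

**Claim 1.** *For general $y$, the image of $T(y)$ modulo $W$ has dimension $\delta(t)$. Moreover, $d(t)=\dim W+t\,\delta(t)$.*

*Proof.* Take general $y,x_1,\dots,x_{2t}$. For $1\le r\le t$, the spaces
$$T(y)\cap T(x_r,\dots,x_{r+t-1})\quad\text{and}\quad T(y)\cap T(x_{r+1},\dots,x_{r+t})$$
lie in $T(y)\cap T(x_r,\dots,x_{r+t})$. All three have the same dimension, because $\delta(t)=\delta(t+1)$, so they are equal. Chaining these equalities gives $T(y)\cap T(X)=T(y)\cap T(X')$ for general $y,X,X'$.

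For a fixed vector, membership in $T(X')$ is a closed condition on $X'\in\mathcal U$. Hence $T(y)\cap T(X)\subseteq W$. As $W\subseteq T(X)$, we obtain
$$T(y)\cap T(X)=T(y)\cap W.$$
This proves the first assertion. It also shows that $T(y)$ meets $W+T(x_1,\dots,x_r)$ exactly in $T(y)\cap W$, for every $r<t$. Starting from $W$, each of $t$ general tangent spaces therefore adds $\delta(t)$ dimensions. ∎

**Claim 2.** *For some $0\le i\le j$, the space $W$ is spanned by the $e_\pi$ with $\pi\in P_j\setminus P_i$.*

*Proof.* Consider the following invertible substitutions:

- (a) rescaling one variable $x_c$;
- (b) $x_c\mapsto x_c+\mu$, for a constant $\mu$;
- (c) $x_c\mapsto x_c+x_{c'}$, where $c'$ is a shorter cycle using only letters of $c$;
- (d) permuting the variables by conjugating all cycles by one permutation of $\mathcal A$.

Each preserves the span of $\{x^\pi:\pi\in P_j\}$. Each such substitution $\psi$ therefore satisfies $\varphi\circ\psi=M\varphi$ for an invertible matrix $M$. Then $T(\psi(x))=MT(x)$, and so $MW=W$.

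Identify a linear form $f$ on $\mathbb C^{P_j}$ with the polynomial $f(\varphi(x))$. The annihilator of $W$ becomes a space of polynomials invariant under (a)–(d). By (a), it is spanned by monomials, say $\{x^\pi:\pi\in Q\}$. Thus $W$ is spanned by the $e_\pi$ with $\pi\notin Q$.

Let $i$ be minimal with $Q\subseteq P_i$. If $i=0$, we are done. Otherwise (b) shows that $Q$ is closed under deleting cycles. So $Q$ contains the identity and, if $i\ge2$, a single cycle of length $i$. By (c) and (d), it contains every single cycle of length at most $i$.

The projection of $T(y)$ to the coordinates in $Q$ consequently has dimension exactly $D_i$. Claim 1 now gives $d(t)=N_j-|Q|+tD_i$. By (3), $|Q|\ge N_i$, so $Q=P_i$. ∎

The two claims give $d(t)=N_j-N_i+tD_i$. Since (3) holds for every index, $i$ is a maximizer. ∎

We next convert this information into identifiability. We use Theorem 1.5 of Massarenti and Mella (2024):

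> Let $Y\subseteq\mathbb P^N$ be an irreducible nondegenerate variety of dimension $n$ with nondegenerate (generically finite) Gauss map. Suppose that $(k+1)(n+1)\le N+1$ and that the variety $\mathrm{Sec}_{k+1}(Y)$, the closure of the union of the spans of $k+1$ points of $Y$, has dimension $(k+1)(n+1)-1$. Then a general point of $\mathrm{Sec}_k(Y)$ lies on a unique $(k-1)$-plane spanned by $k$ points of $Y$.

The points are then unique as well. Indeed, for $k\le N-n$, the span of $k$ general points meets $Y$ only in those points, by the generalized trisecant lemma (Chiantini and Ciliberto, 2002).

**Lemma 5.** *Let $2\le j\le m-2$. Almost every $k$-RUM parameter is $j$-identifiable if*
$$k+D_j+1\le\min_{0\le i<j}\frac{N_j-N_i}{D_j-D_i}.$$

**Proof.** Lemma 4 applies to some $t\in\{k+1,\dots,k+D_j+1\}$. By hypothesis, $i=j$ maximizes $N_i-tD_i$, so $d_j(t)=tD_j$. Hence $k+1$ general tangent spaces are linearly independent, and $(k+1)D_j\le N_j$.

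Let $Y\subseteq\mathbb P^{N_j-1}$ be the closure of the image of $\varphi_j$. It is irreducible and nondegenerate, of dimension $D_j-1$. By Terracini's lemma, $\dim\mathrm{Sec}_{k+1}(Y)=(k+1)D_j-1$.

For the Gauss map, we show that $T_j(y)=T_j(x)$ implies $\varphi_j(y)=\varphi_j(x)$. By the translations (b), we may take $x=0$. The space $T_j(0)$ is spanned by the coordinate vectors of the identity and the single cycles. A cycle $c$ of length at most $j\le m-2$ is disjoint from some transposition $c'$, and the $cc'$ coordinate of $\partial\varphi_j/\partial x_{c'}$ at $y$ is $y_c$. Thus $y_c=0$, as required.

A general vector $\sum_{r\le k}\alpha_r\varphi_j(x_r)$ lies outside $\mathrm{Sec}_{k-1}(Y)$, which has smaller dimension. Any $k$-term representation of it therefore uses linearly independent points. By the cited results, the representation is unique up to order.

The exceptional parameters lie in a proper algebraic set that is invariant under scaling $\alpha$. They are therefore null among the real parameters with $\sum_r\alpha_r=1$. By (1), the vector $\varphi_j(x_r)$ determines $p_r|_S$ whenever $|S|\le j$. ∎

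For $m=10$ we have $(N_1,N_2,N_3)=(1,9496,171576)$ and $(D_1,D_2,D_3)=(1,46,286)$. With $j=3$, the minimum is $171576/286>599$. This gives the bound $k\le312$ stated in Section 1.1.

**Lemma 6.** *Suppose that for general $x_1,\dots,x_{k-1}$, the space $T_m(x_1,\dots,x_{k-1})$ contains $e_\pi$ for every $\pi\notin P_{s-1}$. Then almost no $k$-RUM parameter is $s$-identifiable.*

**Proof.** Let $F=\sum_{r\le k}\alpha_r\varphi_m(x_r)$, regarded as a function of unconstrained real variables. At almost every parameter, the $\alpha_r$ are positive, the $x_r$ are interior to $\Omega$, the assumed containment holds, and $dF$ has its maximal rank.

Near such a point, the fiber of $F$ is a manifold with tangent space $\ker dF$. Its nearby points are valid parameters, because the identity coordinate of $F$ is $\sum_r\alpha_r$.

Let $\xi=\alpha_k$ if $s=1$. Otherwise let $\xi=x_{k,c}$ for a cycle $c$ of length $s$. The vector $\partial F/\partial\xi$ is supported outside $P_{s-1}$, so it is a linear combination of derivatives with respect to the first $k-1$ components. Hence $d\xi$ does not vanish on $\ker dF$, and $\xi$ takes infinitely many values on the fiber. For an $s$-identifiable parameter it could take at most $k$ values. ∎

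**Proof of Theorem 2.** Let $i_0<s\le j$ index the endpoints of the linear piece of the concave majorant that has slope $\kappa_s$. Both $i_0$ and $j$ maximize $N_i-\kappa_sD_i$. In particular,
$$\kappa_s\le\frac{N_j-N_i}{D_j-D_i}\qquad\text{for all }i<j.\tag{4}$$
For $j\ge2$, every permutation in $P_j\setminus P_{j-1}$ contains one of the $D_j-D_{j-1}$ cycles of length $j$. Taking $i=j-1$ in (4) therefore gives
$$\kappa_s\le N(m-j,j)\le(m-j)!,\tag{5}$$
and this also holds for $j=1$. Since $\kappa_s>(m-J-1)!\ge1$, we conclude that $2\le j\le J$.

If $k\le\kappa_s-D_J-1$, then (4) and Lemma 5 give $j$-identifiability almost everywhere. This implies $s$-identifiability.

Now let $k\ge\kappa_s+D_J+2$. There are at least $D_J+1$ integers $t$ with $\kappa_s<t\le k-1$, so Lemma 4 at level $J$ applies to one of them. For every $i\ge s$, the inequality $t>\kappa_s$ gives
$$N_i-tD_i<N_{i_0}-tD_{i_0}.$$
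The maximizer in Lemma 4 is therefore less than $s$. So for general $X=(x_1,\dots,x_t)$, the space $T_J(X)$ contains $e_\pi$ for all $\pi\in P_J\setminus P_{s-1}$.

Since $t>(m-J-1)!$, Lemma 3 shows that $T_m(X)$ contains $e_\pi$ for all $\pi\notin P_J$. As $T_m(X)$ projects onto $T_J(X)$, it contains $e_\pi$ for all $\pi\notin P_{s-1}$. Lemma 6 completes the proof. ∎

**Proof of Theorem 3.** Put
$$J=\lceil2m/5\rceil,\qquad C_j=D_j-D_{j-1},\qquad u_j=N(m-j,j-1),\qquad v_j=N(m-j,j).$$
We first record three estimates, valid for large $m$.

We have $C_j\ge2C_{j-1}$ for $2\le j\le m-2$, and $C_j\ge\frac m3C_{j-1}$ for $2\le j\le m/2+1$. Hence
$$D_j\le2C_j\quad(j\le m-2),\qquad D_j\le(1+6/m)\,C_j\quad(j\le m/2+1).\tag{6}$$

There are $C_su_s$ permutations in $P_s$ with exactly one cycle of length $s\geq 2$. With $i_0$ as in the previous proof, this and (5) give
$$\frac{C_su_s}{D_s}\le\frac{N_s-N_{i_0}}{D_s-D_{i_0}}\le\kappa_s\le\max_{j\ge s}v_j.\tag{7}$$

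A uniform permutation of $n$ objects has on average $1/i$ cycles of length $i\le n$. For $j\ge J$ we have $m-j\le3j/2$, so $\sum_{i=j}^{m-j}1/i\le1/j+\ln(3/2)\le1/2$. It follows that
$$\tfrac12(m-j)!\le u_j\le v_j\le u_j+\frac{(m-j)!}{j}\le(1+5/m)\,u_j\qquad(j\ge J).\tag{8}$$

**Case 1: $s\le J$.** By (6)–(8),
$$\kappa_s\ge\kappa_J\ge\tfrac14(m-J)!>(m-J-1)!.$$
Also $D_J\le m^J$, so $(D_J+2)/\kappa_s\le m^{-(1/5-o(1))m}$. Theorem 2 gives both assertions.

**Case 2: $J<s<m/2+1$.** For $j>s$ we have $v_j\le(m-s-1)!\le u_s$. Hence
$$\frac{u_s}{1+6/m}\le\kappa_s\le v_s\le(1+5/m)\,u_s.$$
It suffices to prove identifiability for $k\le u_s$ and non-identifiability for $k>v_s$.

Suppose $k>v_s$. Apply Lemma 3 with $t=k-1$, at level $m$ to the cycles longer than $s$, and at level $s$ to the cycles of length $s$. Together these verify the hypothesis of Lemma 6.

Suppose $k\le u_s$. Then $k\le(m-J-1)!$, so Case 1 gives $J$-identifiability almost everywhere. We pass from $\ell-1$ to $\ell$ for $J<\ell\le s$, noting that $k\le u_\ell$ by (8).

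By induction, a competing parameter $(\beta_r,y_r)$ can be relabeled so that $\beta_r=\alpha_r$ and $y_r$ agrees with $x_r$ on all cycles shorter than $\ell$. Let $c$ be a cycle of length $\ell$. For each of the $u_\ell$ permutations $\pi$ of the remaining letters whose cycles are all shorter than $\ell$, the $c\pi$ coordinate of the mixture gives
$$\sum_r\alpha_r(x_{r,c}-y_{r,c})\,x_r^\pi=0.$$
The matrix $(x_r^\pi)$ has rank $k$ almost everywhere. Thus $y_{r,c}=x_{r,c}$, which completes the induction.

**The value of $\kappa_1$.** Fix $j$ and let $q(n)=N(n,j)/n!$. This is nonincreasing in $n$, because removing the last object from its cycle preserves uniformity and lengthens no cycle. We have $q(n)=1$ for $n\le j$. Conditioning on the length of the orbit of one object gives
$$q(n)=\frac1n\sum_{i=1}^jq(n-i)\qquad(n\ge j).$$
Therefore, for $1\le h<j\le n\le m$,
$$\frac hm\,q(n-j+h)\le q(n)\le\frac jn\,q(n-j).$$
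Iterating these inequalities yields
$$(h/m)^{\lceil m/(j-h)\rceil}\le\frac{N_j}{m!}\le\frac1{\lfloor m/j\rfloor!},\tag{9}$$
and the upper bound also holds for $j=1$.

Put $E_j=\ln(m!D_j/N_j)/(\sqrt m\ln m)$. If $j=a\sqrt m$ with $\frac13\le a\le2$, then $\ln D_j=(a+o(1))\sqrt m\ln m$. The upper bound in (9) gives, uniformly,
$$E_j\ge a+\frac1{2a}-o(1).$$
For $j<\sqrt m/3$, the same bound gives $E_j\ge\frac32-o(1)$. For $j>2\sqrt m$, the factor $D_j$ alone gives $E_j\ge2-o(1)$.

Conversely, take $j=\lceil\sqrt{m/2}\rceil$ and $h=\lceil j/\ln m\rceil$ in (9). Then $E_j\le\sqrt2+o(1)$.

The function $a+\frac1{2a}$ attains its minimum $\sqrt2$ only at $a=1/\sqrt2$. So $\min_jE_j=\sqrt2+o(1)$, and a minimizer satisfies $j^*=(1+o(1))\sqrt{m/2}$. The concave majorant is linear from the origin to $(D_{j^*},N_{j^*})$, which gives $\kappa_1=\dots=\kappa_{j^*}$. ∎

The same tools measure how much of the probability simplex $k$ blocs can reach. Let $\rho$ be the Dickman function. Goncharov (1944) proved that $N_j/m!\to\rho(u)$ when $m/j\to u$.

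**Corollary 1.** *If $k=(m!)^{\tau+o(1)}$ with $0<\tau<1$, the set of $k$-RUM distributions has dimension $\big(1-\rho(\frac1{1-\tau})+o(1)\big)\,m!$.*

**Proof.** Since $\Omega$ has nonempty interior, the dimension is $d_m(k)-1$. Choose $j$ with $(m-j-1)!\le k<(m-j)!$, so that $j=(1-\tau+o(1))m$. Lemma 3, (3) and (6) give
$$m!-N_j\le d_m(k)\le m!-N_j+2\,m!/j.\qquad∎$$

At $k=\lfloor\frac{m-2}2\rfloor!$, for instance, the dimension is $(\ln2+o(1))\,m!$.

## 5 Summary and Future Work

We determined how much of a generic mixture can be recovered from rankings when the only assumption is independence of utilities within each bloc. Complete recovery fails at two blocs. As blocs are added, information is lost first on the largest sets of alternatives, and the bloc sizes survive until roughly $(m-\sqrt{2m})!$ blocs.

Three questions remain. Do the thresholds $\kappa_s$ also hold when the ground truth is a generic $k$-PL and the competitors are arbitrary RUM mixtures? Where exactly does the transition occur inside the window of Theorem 2? Can the identifiable marginals be estimated efficiently beyond the range of Kruskal's theorem?
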